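# The price of omitting the extragradient step in primal-dual regularized SQP and SQCQP methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex programs with Lipschitz Hessians and a KKT pair, the regularized SQP and SQCQP methods of Alves, Monteiro and Svaiter reach a KKT residual $\mathcal O(1/N)$ in $N$ iterations. Each iteration ends with an extragradient step, which can prevent superlinear convergence. We determine what is lost when this step is omitted. For linear or convex quadratic constraints and a sufficiently small large-step parameter $\sigma$, the dimension-independent worst-case residual becomes $\sigma^{-1}N^{-1+\Theta(\sigma)}$. The best worst-case residual over a class of large-step rules, which may depend on $N$, is $\Theta(\log N/N)$. The lower bounds use linearly constrained programs in $\mathcal O(\log N)$ variables. The upper bounds hold for the last iterate, and extend to general convex constraints when $N$ and a bound on the initial distance are given.

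2000 Mathematics Subject Classification: 90C25, 90C55, 90C60.

Key words: convex programming, lower bound, complexity, extragradient, proximal method of multipliers, regularized Newton method, SQP, SQCQP.

## 1 Introduction

This paper concerns second-order methods for the convex program

$$\min\ f_0(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}$$

where $g=(f_1,\dots,f_m)$ and each $f_i:\mathbb R^n\to\mathbb R$ is convex with a Lipschitz Hessian.

Alves, Monteiro and Svaiter [1] derived two such methods, re-SQP and re-SQCQP, from Rockafellar's proximal method of multipliers [12]. At a primal-dual point $z$, both compute the proximal point $\tilde z$ of a local model of (1). The stepsize $\lambda$ obeys a large-step condition, which for linear or quadratic constraints has the form

$$\lambda M\|\tilde z-z\|\approx\sigma. \tag{2}$$

Here $M$ is a smoothness constant. The next iterate is the extragradient point $z-\lambda v$, where $v$ is a KKT residual vector at $\tilde z$. For fixed $\sigma$, the smallest of the first $N$ residuals is $\mathcal O(Md_0^2/N)$, where $d_0$ bounds the initial distance to the KKT set.

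The extragradient step is one of the differences noted in [1] between re-SQP and Wright's stabilized SQP method [14]. It has a local cost: re-SQP can converge only linearly on a strongly convex problem in one variable. We ask whether the bound of [1] survives when $\tilde z$ itself is accepted, and call the resulting methods *full-step* methods.

The bound does not survive, and the loss can be determined. Consider programs with linear or convex quadratic constraints, and impose (2) as an equation. There are absolute constants $c,C>0$ such that, for all sufficiently small $\sigma$, the worst-case residual after $N$ full steps lies between

$$c\,\frac{Md_0^2}{\sigma N^{1-c\sigma}}\qquad\text{and}\qquad C\,\frac{Md_0^2}{\sigma N^{1-C\sigma}}.$$

More generally, allow any rule $\lambda\psi(\|\tilde z-z\|)=1$ with $\psi$ nondecreasing and $\psi(t)/t$ nonincreasing. The best worst-case residual among these rules has exact order $Md_0^2\log N/N$ (Theorem 4.5). In this sense the extragradient step is worth one logarithm. The upper bound extends to general convex constraints if $M$ is chosen using $d_0$ and $N$ (Theorem 3.6).

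Without constraints, the full-step method is the cubic regularization of Nesterov and Polyak [11]. Extragradient steps are not needed in that setting, even for acceleration [4, 9]. Those analyses use the objective value, which is not a merit function for (1). For monotone inclusions, the relative-error theory of Solodov and Svaiter [13] and its second-order versions [1, 2, 10] rely on a correction that moves the iterates closer to every solution. Rates faster than $1/N$ are available from anchored methods [8, 15], which reach $N^{-5/2}$ for monotone variational inequalities, and, in function value, from accelerated composite methods [5]. Those results concern other iterations. We know of no earlier sharp global bound for the full-step iteration on constrained problems.

The upper bound adapts the classical monotonicity of proximal residuals [3]. Its main observation is that the decrease of the residual pays for the squared model errors. The lower bound shows that these errors can nevertheless push the iterates away from the solution, by a factor $N^{c\sigma}$. Its building block is the planar rotation, the known worst case of the exact proximal point method [7].

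**Organization of the paper.** Section 2 states the methods and the facts needed from [1]. Section 3 proves the upper bound. Section 4 constructs the hard programs and combines the two bounds. The appendix contains two lemmas on smooth functions.

## 2 The full-step methods

**Notation.** Norms are Euclidean or spectral, and $t^+=\max\{t,0\}$ componentwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

We make the following assumptions:

A.1) each $f_i$ is convex and has an $L_i$-Lipschitz Hessian, $i=0,\dots,m$;

A.2) the starting point $z_0=(x_0,y_0)$ lies in $\Omega:=\mathbb R^n\times\mathbb R^m_+$, and (1) has a KKT pair $z^*=(x^*,y^*)$ with $\|z_0-z^*\|\le d_0$.

Let $L_g=(L_1,\dots,L_m)$ and $\mathcal L(x,y)=f_0(x)+\langle y,g(x)\rangle$. Let $B$ be the normal cone operator of $\Omega$, and define

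$$F(x,y)=(\nabla_x\mathcal L(x,y),-g(x)),\qquad \operatorname{res}(z)=\min\{\|v\|:v\in(F+B)(z)\}.$$

The KKT pairs are the zeros of $\operatorname{res}$, and the pointwise bounds of [1] are bounds on $\operatorname{res}$.

For $z=(x,y)\in\Omega$, the models of $F$ used in [1] are

$$\mathcal A_z(x',y')=\begin{cases}\big(\nabla_x\mathcal L(x,y')+\nabla^2_{xx}\mathcal L(x,y)(x'-x),\ -\ell_x(x')\big)&\text{(SQP)},\\ \big(\nabla_x\mathcal L(x,y')+\nabla^2_{xx}\mathcal L(x,y')(x'-x),\ -q_x(x')\big)&\text{(SQCQP)},\end{cases}$$

where $\ell_x$ and $q_x$ are the first- and second-order Taylor polynomials of $g$ at $x$. Put $\theta(x)=(\sum_{i=1}^m\|\nabla^2f_i(x)\|^2)^{1/2}$ for SQP and $\theta(x)=0$ for SQCQP, and let

$$\phi_z(t)=\tfrac12\big(L_0+\langle L_g,y\rangle+3\theta(x)\big)t+\tfrac23\|L_g\|t^2 .$$

**Proposition 2.1** ([1, Proposition 4.2 and Lemmas 4.8, 5.5, 5.11]). *For $z\in\Omega$ and $\lambda>0$, the point $z(\lambda)=(I+\lambda(\mathcal A_z+B))^{-1}(z)\in\Omega$ is well defined. Moreover:*

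*(a) $\|F(z')-\mathcal A_z(z')\|\le\phi_z(\|z'-z\|)\|z'-z\|$ for all $z'\in\Omega$;*

*(b) if $\operatorname{res}(z)>0$, then $\|z(\lambda)-z\|$ is positive, continuous and nondecreasing in $\lambda$;*

*(c) $\|z(\lambda)-z\|\le\|z-z^*\|\,[1+\lambda\phi_z(\|z-z^*\|)]$ for every KKT pair $z^*$.*

Let $\Psi_1$ be the set of nondecreasing functions $\psi:(0,\infty)\to(0,\infty)$ for which $\psi(t)/t$ is nonincreasing. Such functions are continuous.

> **Full-step SQP / SQCQP method:**
>
> (0) Take $z_0\in\Omega$, $\psi\in\Psi_1$ and a tolerance $\epsilon\in[0,1)$, and put $k=1$.
>
> (1) If $\operatorname{res}(z_{k-1})=0$, stop. All later iterates are then defined to equal $z_{k-1}$.
>
> (2) Find $\lambda_k>0$ such that $z_k=(I+\lambda_k(\mathcal A_{z_{k-1}}+B))^{-1}(z_{k-1})$ satisfies
> $$1-\epsilon\le\lambda_k\psi(\|z_k-z_{k-1}\|)\le1 .$$
>
> (3) Increase $k$ by one and return to step 1.

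Three remarks are in order. First, by Proposition 2.1(b), there is exactly one run with $\epsilon=0$. We call it the *exact run*. It is an admissible run for every $\epsilon$.

Second, if $L_g=0$, then $\phi_z$ is linear and independent of $z$. A linear $\psi$ then gives the methods of [1] with the extragradient step deleted.

Third, the local cost of that step is easy to exhibit. Take $f_0'(x)=x-x^2$ near $0$, $L_0=2$, and an inactive linear constraint. For small $x>0$, the rule of [1] gives $\lambda|\tilde x-x|\ge\sigma_\ell$ for a fixed $\sigma_\ell>0$, and hence $\tilde x=\mathcal O(x^2)$. But the extragradient point is $\tilde x+\lambda(\tilde x-x)^2\ge\sigma_\ell x-\mathcal O(x^2)$.

Throughout, we write $s_k=x_k-x_{k-1}$ and $r_k=\|z_k-z_{k-1}\|$.

## 3 The upper bound

In this section $\psi(t)=Mt/\sigma$ and $\sigma,\epsilon\le c_0$, where $c_0\le10^{-3}$ is a sufficiently small absolute constant. We fix $R\ge d_0$ and assume that $M>0$ satisfies

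$$M\ge L_0+\langle L_g,y_0\rangle+\theta(x_0)+\|L_g\|R. \tag{3}$$

We may assume that the method has not stopped. Let $\delta_k=\|z_k-z^*\|$, and call $k\ge1$ *regular* if

$$\delta_i^2+\sum_{l=1}^ir_l^2\le R^2\qquad\text{for all }0\le i<k .$$

We first estimate the error of a regular step. We then bound the residual and the distance, and deduce that the first $N$ indices are regular for a suitable $R$.

### 3.1 The error of one step

Define

$$w_k=(z_{k-1}-z_k)/\lambda_k,\qquad v_k=w_k+F(z_k)-\mathcal A_{z_{k-1}}(z_k)\in(F+B)(z_k),\qquad \tau_k=s_k/r_k.$$

The stepsize rule gives

$$(1-c_0)\sigma\|w_k\|\le Mr_k^2\le\sigma\|w_k\|. \tag{4}$$

Since $\tau_k$ is the primal part of $-w_k/\|w_k\|$, we also have

$$\|\tau_k-\tau_{k-1}\|\le2\min\{1,\|w_k-w_{k-1}\|/\|w_k\|\}. \tag{5}$$

Let $k$ be regular. By (3), $\phi_{z_{k-1}}(t)\lesssim Mt$ for $t\le2R$. Proposition 2.1(c) gives $r_k\le\delta_{k-1}+C\sigma\delta_{k-1}^2/r_k$. Together with Proposition 2.1(a), this yields

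$$r_k\le2\delta_{k-1}\le2R,\qquad\delta_k\le3R,\qquad\|v_k-w_k\|\lesssim\sigma\|w_k\|. \tag{6}$$

Let $D_i(x',x)=f_i(x')-f_i(x)-\langle\nabla f_i(x),x'-x\rangle\ge0$. Direct expansion shows that

$$\langle F(z')-F(z),z'-z\rangle=D_0(x',x)+D_0(x,x')+\sum_{i=1}^m\big[y_iD_i(x',x)+y_i'D_i(x,x')\big]. \tag{7}$$

Denote by $h_k$ the value of (7) at $(z',z)=(z_k,z_{k-1})$. For $i\ge1$ put $a_{k,i}=D_i(x_k,x_{k-1})$ and $b_{k,i}=D_i(x_{k-1},x_k)$. The multipliers are nonnegative, so

$$\sum_i|y_{k,i}-y_{k-1,i}|\min\{a_{k,i},b_{k,i}\}\le h_k. \tag{8}$$

The SQP case needs one more estimate. Let $K_i=\|\nabla^2f_i(x_0)\|+12L_iR$, so that $\|(K_i)_{i\ge1}\|\lesssim M$. Take $x,x'$ within $4R$ of $x_0$. A gradient step with stepsize $1/K_i$ from $x'$, applied to the nonnegative function $D_i(\cdot,x)$, stays within $12R$ of $x_0$. Hence $\|\nabla f_i(x')-\nabla f_i(x)\|^2\le2K_iD_i(x',x)$. By symmetry and the Cauchy–Schwarz inequality, for every $t\in\mathbb R^m$,

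$$\Big\|\sum_it_i\big(\nabla f_i(x')-\nabla f_i(x)\big)\Big\|^2\lesssim M\|t\|\sum_i|t_i|\min\{D_i(x',x),D_i(x,x')\}. \tag{9}$$

For SQP, the dual part of $v_k-w_k$ is $-a_k$, and $h_k$ does not control it. We therefore split off its slowly varying part. Set

$$\alpha_{k,i}=(a_{k,i}-20L_ir_k^3)^+\ \text{ for SQP},\qquad\alpha_k=0\ \text{ for SQCQP},$$

and define

$$u_k=v_k+(0,\alpha_k),\qquad e_k=u_k-w_k,\qquad\chi_k=\sigma^2r_k^2/R^2 .$$

**Lemma 3.1.** *If $k$ is regular, then $\|\alpha_k\|+\|e_k\|\lesssim\sigma\|w_k\|$ and*

$$\|e_k\|^2\lesssim\sigma h_k/\lambda_k+\chi_k\|w_k\|^2 .$$

*Proof.* The first claim follows from (4), (6) and, for SQP, $a_{k,i}\le K_ir_k^2$.

Let $\Delta_i=\nabla f_i(x_k)-\nabla f_i(x_{k-1})-\nabla^2f_i(x_{k-1})s_k$. For both methods, the primal part of $e_k$ contains the term $\Delta_0+\sum_iy_{k-1,i}\Delta_i$. Lemma A.1, applied to $\mathcal L(\cdot,y_{k-1})$, and (7) bound its squared norm by $CMr_kh_k$.

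For SQP, the rest of the primal part is $\sum_i(y_{k,i}-y_{k-1,i})(\nabla f_i(x_k)-\nabla f_i(x_{k-1}))$. It satisfies the same bound by (8) and (9). The dual part $\alpha_k-a_k$ has norm at most $20\|L_g\|r_k^3$.

For SQCQP, the rest of the primal part is $\sum_i(y_{k,i}-y_{k-1,i})\Delta_i$, and the dual part is $q_{x_{k-1}}(x_k)-g(x_k)$. Each has norm at most $\|L_g\|r_k^3$.

Finally, $Mr_k\le\sigma/\lambda_k$, and $\|L_g\|^2r_k^6\le\chi_k\|w_k\|^2$ by (3) and (4). □

**Lemma 3.2.** *If $k\ge2$ is regular, then*

$$|\langle\alpha_k-\alpha_{k-1},y_k-y_{k-1}\rangle|\le h_k/2+C\sigma\lambda_k\|w_k-w_{k-1}\|^2 .$$

*Proof.* Only SQP needs a proof. Let $\bar w=\max\{\|w_k\|,\|w_{k-1}\|\}$. By Lemma 3.1 the left side is at most $C\sigma\lambda_k\bar w^2$. We may therefore assume $\|w_k-w_{k-1}\|\le10^{-3}\bar w$. Then (4) gives $|r_{k-1}/r_k-1|\le0.002$.

Fix $i$, and write $a=a_{k,i}$, $b=b_{k,i}$, $a'=a_{k-1,i}$, $\ell=L_ir_k^3$ and $Z_i=K_ir_k^2\|\tau_k-\tau_{k-1}\|^2$. Let $Q(s)=\langle s,\nabla^2f_i(x_{k-1})s\rangle/2$. Taylor's formula shows that $a$ and $b$ are within $\ell/3$ of $Q(s_k)$, and that $a'$ is within $\ell/2$ of $Q(s_{k-1})$.

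Since $s_{k-1}=(r_{k-1}/r_k)s_k+r_{k-1}(\tau_{k-1}-\tau_k)$, Young's inequality gives $|Q(s_{k-1})-Q(s_k)|\le Q(s_k)/10+CZ_i$. Consequently

$$|a'-a|\le a/10+\ell+CZ_i,\qquad|\alpha_{k,i}-\alpha_{k-1,i}|\le a/10+2\ell+CZ_i,\qquad\min\{a,b\}\ge a-\ell .$$

If $\alpha_{k,i}$ or $\alpha_{k-1,i}$ is positive, then $\max\{a,a'\}\ge19\ell$, and so $\ell\le a/16+CZ_i$. In all cases, therefore,

$$|\alpha_{k,i}-\alpha_{k-1,i}|\le\tfrac12\min\{a,b\}+CZ_i .$$

Multiply by $|y_{k,i}-y_{k-1,i}|$ and sum over $i$. By (8), the first terms contribute at most $h_k/2$. By (4) and (5), the others contribute at most $CMr_k^3\|\tau_k-\tau_{k-1}\|^2\lesssim\sigma\lambda_k\|w_k-w_{k-1}\|^2$. □

### 3.2 The residual and the distance

For $k\ge2$ define

$$\gamma_k=\min\Big\{1,\ \frac{\|w_k-w_{k-1}\|^2+h_k/\lambda_k}{\|w_k\|^2}\Big\}.$$

For regular $k$, (5) and the two bounds of Lemma 3.1 give

$$\|\tau_k-\tau_{k-1}\|^2\le4\gamma_k,\qquad\|e_k\|^2\lesssim(\sigma\gamma_k+\chi_k)\|w_k\|^2. \tag{10}$$

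Also $\sum_{i\le k}\chi_i\le5\sigma^2$, by (6).

**Lemma 3.3.** *If $k$ is regular, then $r_k\lesssim r_i$ for $1\le i\le k$, and $\sum_{i=2}^k\gamma_i\lesssim1+(\log(r_1/r_k))^+$.*

*Proof.* Let $\Phi_k=\|u_k\|^2+\|e_k\|^2$. By Lemma 3.1 and (4), $\Phi_k\asymp\|w_k\|^2\asymp(Mr_k^2/\sigma)^2$. For $k\ge2$ we have the identity

$$\Phi_{k-1}-\Phi_k=\|u_{k-1}-w_k\|^2+\|e_{k-1}\|^2-2\|e_k\|^2+\frac2{\lambda_k}\langle u_k-u_{k-1},z_k-z_{k-1}\rangle .$$

The first two terms sum to at least $\|w_k-w_{k-1}\|^2/2$. Since $B$ is monotone, the inner product is at least $h_k+\langle\alpha_k-\alpha_{k-1},y_k-y_{k-1}\rangle$. For small $c_0$, Lemmas 3.1 and 3.2 now give

$$\Phi_{k-1}-\Phi_k\ge\tfrac14\big(\|w_k-w_{k-1}\|^2+h_k/\lambda_k\big)-C\chi_k\|w_k\|^2 .$$

Hence $\log(\Phi_{k-1}/\Phi_k)\ge c\gamma_k-C\chi_k$. Both claims follow by summation. □

The next lemma handles the contribution of $\alpha_k$ to the distance by summation by parts. Put $\Gamma_k=\sum_iy_i^*D_i(x_k,x^*)$. By (7) and the monotonicity of $B$,

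$$0\le\Gamma_k\le\langle v_k,z_k-z^*\rangle. \tag{11}$$

**Lemma 3.4.** *There are numbers $\Pi_k$, defined for regular $k$, such that $|\Pi_k|\lesssim\sigma\delta_k^2$ and, for $k\ge2$,*

$$\lambda_k\langle\alpha_k,y^*-y_k\rangle\le\Pi_k-\Pi_{k-1}+\lambda_{k-1}\Gamma_{k-1}+C\sigma r_{k-1}(\delta_{k-1}\gamma_k+r_k).$$

*Proof.* For SQCQP take $\Pi_k=0$. For SQP let $m_k=(y^*-y_k)^+$ and

$$p_k(x)=\sum_im_{k,i}\big(\nabla f_i(x)-\nabla f_i(x^*)\big),\qquad\Pi_k=\frac\sigma M\langle p_k(x_k),\tau_k\rangle .$$

The bound on $\Pi_k$ follows from $\|p_k(x_k)\|\lesssim M\delta_k^2$. Since $0\le\alpha_k\le a_k+b_k$ and $\lambda_kr_k\le\sigma/M$,

$$\lambda_k\langle\alpha_k,y^*-y_k\rangle\le\lambda_k\langle a_k+b_k,m_k\rangle\le\frac\sigma M\langle p_k(x_k)-p_k(x_{k-1}),\tau_k\rangle .$$

The right side equals

$$\Pi_k-\Pi_{k-1}+\frac\sigma M\Big[\langle p_{k-1}(x_{k-1}),\tau_{k-1}-\tau_k\rangle+\langle(p_{k-1}-p_k)(x_{k-1}),\tau_k\rangle\Big].$$

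The vectors $m_{k-1}$ and $|m_k-m_{k-1}|$ are bounded componentwise by $y^*$. Their norms are at most $\delta_{k-1}$ and $r_k$, respectively. By (9) and (10), the square of the bracket is at most $CM\Gamma_{k-1}(\delta_{k-1}\gamma_k+r_k)$. Young's inequality and $\lambda_{k-1}\asymp\sigma/(Mr_{k-1})$ complete the proof. □

**Lemma 3.5.** *If $k$ is regular, then*

$$\delta_k^2+\sum_{i=1}^kr_i^2\lesssim d_0^2\max\{1,r_1/r_k\}^{C\sigma}.$$

*Proof.* Expand $\delta_{k-1}^2=\|z_k-z^*+\lambda_kw_k\|^2$, substitute $w_k=v_k+(0,\alpha_k)-e_k$ in the cross term, and use (11). This gives

$$\delta_k^2+r_k^2+2\lambda_k\Gamma_k\le\delta_{k-1}^2+2\lambda_k\langle\alpha_k,y^*-y_k\rangle+2\lambda_k\|e_k\|\delta_k .$$

By (10), the last term is at most $r_k^2/4+C(\sigma\gamma_k+\chi_k)\delta_k^2$.

Let $V_k=\delta_k^2-2\Pi_k+2\lambda_k\Gamma_k+r_k^2/4$, so that $V_k\gtrsim\delta_k^2+r_k^2$. Apply Lemma 3.4 and the bound $C\sigma r_{k-1}r_k\le(r_{k-1}^2+r_k^2)/4$. For $k\ge2$ we obtain

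$$\big(1-C(\sigma\gamma_k+\chi_k)\big)V_k+r_k^2/4\le(1+C\sigma\gamma_k)V_{k-1}.$$

By (6) and (11), $V_1\lesssim d_0^2$. Iterating gives

$$V_k+\tfrac14\sum_{i=2}^kr_i^2\le V_1\exp\Big(C\sum_{i=2}^k(\sigma\gamma_i+\chi_i)\Big),$$

and Lemma 3.3 finishes the proof. □

**Theorem 3.6** (upper bound). *There are absolute constants $c_0,C_0>0$ with the following property. Assume A.1 and A.2, let $N\ge1$, $0<\sigma\le c_0$ and $\epsilon\le c_0$, and let $M>0$ satisfy (3) with $R=C_0d_0N^{C_0\sigma}$. Then both full-step methods with $\psi(t)=Mt/\sigma$ satisfy*

$$\operatorname{res}(z_N)\lesssim\frac{Md_0^2}{\sigma N^{1-2C_0\sigma}} .$$

*Proof.* The index $1$ is regular. Let $k\le N$ be regular, and let $k'$ be the last index up to $k$ with $r_{k'}\ge d_0/N$. Put $k'=0$ if there is none. The steps after $k'$ have total length at most $d_0$. If $k'\ge1$, then $r_1/r_{k'}\le2N$ by (6), and Lemma 3.5 applies at $k'$. In both cases

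$$\delta_k^2+\sum_{i\le k}r_i^2\le Cd_0^2N^{C\sigma},$$

with $C$ independent of $R$. For large $C_0$ this is at most $R^2$, so $k+1$ is regular.

Thus $\sum_{i\le N}r_i^2\le R^2$, and Lemma 3.3 gives $r_N^2\lesssim R^2/N$. By (4) and (6), $\operatorname{res}(z_N)\lesssim Mr_N^2/\sigma$. □

We add two remarks. First, for $N\ge2$ the choice $\sigma=c_0/\log_2N$ makes $R\asymp d_0$. It gives the last-iterate bound $\mathcal O(Md_0^2\log N/N)$ for all programs satisfying A.1 and A.2. The required $M$ has the same order as the constant in [1, Theorems 5.9 and 5.14].

Second, if $L_g=0$, then $M$ need not depend on $d_0$ or $N$, and $\operatorname{res}(z_k)\to0$ for every small fixed $\sigma$. Suppose also that the KKT set $Z^*$ satisfies $\operatorname{dist}(z,Z^*)\le\kappa\operatorname{res}(z)$ whenever $\operatorname{res}(z)$ is small. The proof of (6) works with any KKT pair, so for large $k$,

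$$\operatorname{dist}(z_k,Z^*)\lesssim(\kappa M/\sigma)\operatorname{dist}(z_{k-1},Z^*)^2.$$

The local quadratic rate familiar from stabilized Newton methods [6, 14] is therefore eventually attained from every starting point.

## 4 The lower bound

We first prescribe a trajectory, and then construct a convex objective for which it is the exact run. The auxiliary notation of Section 3 is no longer in force.

Replacing $f_0,g,\psi$ by $Md_0^3f_0(\cdot/d_0)$, $Md_0^2g(\cdot/d_0)$, $Md_0\psi(\cdot/d_0)$ multiplies iterates by $d_0$ and residuals by $Md_0^2$. We may thus take $M=d_0=1$. Fix $\psi\in\Psi_1$ and $N\ge2$, and put

$$\sigma=\min\{1,\ N^{-1/2}/\psi(N^{-1/2})\}.$$

The hard programs have the form

$$\min\ f(x)-\langle y^*,Ax\rangle\quad\text{s.t.}\quad Ax\le0, \tag{12}$$

where $A$ is diagonal, $\nabla f(0)=0$ and $y^*>0$. Then $(0,y^*)$ is a KKT pair, and the SQP and SQCQP models coincide. Write $y_k=y^*+\hat y_k$. A sequence with positive $y_k$ is the exact run if

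$$\hat y_{k+1}-\hat y_k=\lambda_{k+1}Ax_{k+1},\qquad\lambda_{k+1}\psi(r_{k+1})=1, \tag{13}$$

$$s_{k+1}/\lambda_{k+1}+A\hat y_{k+1}+\nabla f(x_k)+\nabla^2f(x_k)s_{k+1}=0. \tag{14}$$

These equations do not involve $y^*$. For a finite sequence, positivity can therefore be arranged by choosing $y^*$ large at the end. We then have $\operatorname{res}(z_k)=\|F(z_k)\|\ge\|Ax_k\|$.

The trajectory will consist of rotations with geometrically decreasing speeds. They die out one at a time. While one of them is dying, the model errors amplify all the slower ones.

### 4.1 Parameters

Until Subsection 4.4, we assume that $\sigma\log N$ exceeds a sufficiently large absolute constant. Let

$$\eta=c_1\sigma,\qquad\mu=3\eta/2,\qquad J=\lfloor c_2\log_2N\rfloor .$$

The absolute constants $c_3,c_4,C_1,q,C_2,c_5,c_1$ used below are fixed in this order. Each implied constant depends only on those already fixed when it is used.

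For $0\le j\le J$ define

$$S_j=2^{-\eta j}/2,\qquad G_j=2^{\mu j},\qquad R_j=G_jS_j=2^{\eta j/2}/2,\qquad T_j=2^jT,\qquad E_j=\eta R_j^2/T_j .$$

Put $b_j=(S_j^2-S_{j+1}^2)^{1/2}$ for $j<J$ and $b_J=S_J$, so that $\sum_{l\ge j}b_l^2=S_j^2$. Put $T_{J+1}=T_J/\eta$ and $\kappa_j=1/T_{j+1}$. Define $\rho_j,\nu_j,\omega_j,P_j>0$ by

$$\rho_j^2\psi(\rho_j)=c_3E_j,\qquad\nu_j=\rho_j\psi(\rho_j),\qquad\omega_j=\frac{\nu_j}{G_jb_j},\qquad P_j^2=\eta\kappa_jE_j .$$

Finally, choose $T$ so that $\rho:=\rho_J$ equals $c_4R_J/\sqrt N$.

We say that a time $t\in[T_j,T_{j+1})$ has *level* $j$. At level $j$, the distance to the solution, the step length and the residual will have orders $R_j$, $\rho_j$ and $\nu_j$. The model error will be $\mathcal O(P_j)$.

The definitions give, with implied constants independent of $c_3$,

$$\kappa_jG_j^2b_j^2\asymp E_j,\qquad\omega_j^2/\psi(\rho_j)\asymp c_3\kappa_j. \tag{15}$$

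Since $\psi\in\Psi_1$, the ratio $u=\rho_{j+1}/\rho_j$ satisfies $u^3\le E_{j+1}/E_j=2^{\eta-1}\le u^2$. Also $\rho_j\gtrsim N^{-1/2}$. It follows that

$$\tfrac12\le\rho_{j+1}/\rho_j\le1,\qquad\tfrac12\le\nu_{j+1}/\nu_j\le\tfrac34,\qquad\sigma\psi(\rho_j)\lesssim\rho_j. \tag{16}$$

Lower-order terms only need crude estimates. The letter $\Lambda$ denotes a factor $2^{CJ}$, where $C$ may change between occurrences. By our assumption on $\sigma\log N$, the number $1/\eta$, the constants listed above and their reciprocals are at most $2^J$. Thus the exponent $C$ does not depend on those constants. Up to a factor $\Lambda$ in either direction, the parameters have the following sizes:

| Quantity | $\eta,b_j,G_j,R_j$ | $\rho_j$ | $1/T_j,\kappa_j,E_j,P_j$ | $\nu_j,\omega_j$ | $1/\psi(\rho_j)$ |
|---|---|---|---|---|---|
| Size | $1$ | $\rho$ | $1/T$ | $1/(T\rho)$ | $T\rho^2$ |

By (16), $1/T\le\Lambda\rho^3$. Since $\rho\le2^J/\sqrt N$, we can fix $c_2$ so small that $\Lambda\rho\le N^{-1/4}$ at each of the finitely many occurrences of $\Lambda$ below.

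### 4.2 The trajectory

Identify $\mathbb R^{2J+2}$ with $\mathbb C^{J+1}$, and let $A=\operatorname{diag}(\omega_0,\dots,\omega_J)$.

Define an amplification rate $\beta$ as follows. It equals $\mu/t$ on $[T_0,T_{J-q-1}]$, decreases affinely to $0$ on $[T_{J-q-1},T_{J-q}]$, and vanishes afterwards. Then $0\le\beta(t)\le\mu/t$. Put $G(t)=\exp\int_{T_0}^t\beta$. For small $c_1$ and $t$ of level $j$,

$$G_j/2\le G(t)\le2^\mu G_j,\qquad\text{and}\qquad G(t)\ge G_j\ \text{ if }j<J-q. \tag{17}$$

Next define drag coefficients $\delta_l(t)$, $0\le l\le J$. They are continuous, affine on each level and constant on level $J$. For $j\le J$, their value at $T_j$ is $C_2P_l/\nu_l$ if $j=l$, and $0$ otherwise. The drag will allow the model error to be produced by a positive semidefinite change of the Hessian.

Let $\zeta_l(t)$ be the root with positive imaginary part of

$$(1+\delta_l(t))\zeta^2+(\kappa_l-2\beta(t))\zeta+\omega_l^2=0. \tag{18}$$

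The functions $\delta_l$, $\kappa_l/\omega_l$ and $\beta/\omega_l$ are bounded by $\Lambda\rho$ and are $(\Lambda\rho/T)$-Lipschitz. Hence this root exists, $\zeta_l/\omega_l$ is $(\Lambda\rho/T)$-Lipschitz, and

$$\zeta_l=\mathrm i\,\omega_l(1+\mathcal O(\Lambda\rho)),\qquad\operatorname{Re}\zeta_l=\frac{\beta-\kappa_l/2}{1+\delta_l},\qquad|\zeta_l|\le\omega_l .$$

Start from $t_0=T_0$, $\hat y_{0,l}=b_l$ and $x_{0,l}=\zeta_l(t_0)b_l/\omega_l$. Then $\|(x_0,\hat y_0)\|\le1$. While $t_k<T_{J+1}$, set

$$\hat y_{k+1,l}=\frac{\hat y_{k,l}}{1-\lambda_{k+1}\zeta_l(t_k)},\qquad x_{k+1,l}=\frac{\zeta_l(t_k)}{\omega_l}\hat y_{k+1,l},\qquad t_{k+1}=t_k+\lambda_{k+1}.$$

Here $\lambda_{k+1}$ is the smallest positive number for which $\lambda_{k+1}\psi(r_{k+1})=1$. Thus (13) holds. Let $K$ be the first index with $t_K\ge T_{J+1}$.

**Lemma 4.1.** *For small $c_3,c_4$, the sequence is well defined and $N<K<\infty$. If $k<K$ and $t_k$ has level $j$, then:*

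*(a) $|x_{k,l}|=b_lG(t_k)e^{-\vartheta_l}$, where $-\Lambda\rho\le\vartheta_l\le\kappa_lt_k\le1$ for $l\ge j$, and $\vartheta_l\ge2^{j-l}/10$ for $l<j$;*

*(b) $\|x_k\|\lesssim R_j$, $\|Ax_k\|\asymp\nu_j$, and $\omega_l|x_{k,l}|\asymp\nu_j$ for $j\le l\le\min\{j+1,J\}$;*

*(c) $\lambda_{k+1}\asymp1/\psi(\rho_j)$ and $\|s_{k+1}\|\asymp\rho_j$;*

*(d) $|x_{k',j}-x_{k,j}|\gtrsim\rho_j$ whenever $k<k'\le K$.*

*Proof.* We prove (a)–(c) by induction on $k$, with implied constants independent of $c_3$. Suppose that (c) holds for all earlier indices. The earlier stepsizes are then within a factor $\Lambda$ of $T\rho^2$, so $k\le\Lambda/\rho^2$. The Lipschitz bound on $\zeta_l$ gives

$$(1-\lambda_{i+1}\zeta_l(t_i))\,x_{i+1,l}=(1+\mathcal O(\Lambda\rho^3))\,x_{i,l}. \tag{19}$$

This holds for $i<k$, and also for $i=k$ with any trial stepsize. Taking logarithms for $i<k$, we get

$$\begin{aligned}\log|x_{i+1,l}/x_{i,l}|&=\lambda_{i+1}\big(\beta(t_i)-\kappa_l/2\big)-\lambda_{i+1}^2\omega_l^2/2+\mathcal O(\Lambda\rho^3),\\ \arg(x_{i+1,l}/x_{i,l})&=\lambda_{i+1}\omega_l+\mathcal O(\Lambda\rho^2).\end{aligned} \tag{20}$$

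The Riemann sum for $\int\beta$ has error at most $\Lambda\rho^2$. Summing the first line therefore gives

$$\vartheta_l=\frac{\kappa_l(t_k-T_0)}2+\frac{\omega_l^2}2\sum_{i=1}^k\lambda_i^2+\mathcal O(\Lambda\rho).$$

For $l\ge j$, every earlier stepsize is at most $C/\psi(\rho_l)$. By (15), the middle term is then at most $Cc_3\kappa_lt_k$, which is at most $\kappa_lt_k/4$ for small $c_3$. For $l<j$, the first term is at least $2^{j-l}/8$. This proves (a).

By (a), (16) and (17), we have $\omega_l|x_{k,l}|\lesssim(3/4)^{l-j}\nu_j$ for $l\ge j$, with a matching lower bound for $l\le j+1$. For $l<j$ we have $\omega_l|x_{k,l}|\lesssim4^{j-l}\exp(-2^{j-l}/10)\nu_j$. Hence $\|Ax_k\|\asymp\nu_j$. The bound on $\|x_k\|$ follows from (a) in the same way, using $\sum_{l\ge j}b_l^2=S_j^2$. This proves (b).

Now take a trial stepsize $\lambda=u/\psi(\rho_j)$ with $u$ bounded. By (b) and (19), the length $r$ of the trial step satisfies

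$$cu\rho_j\le r\le Cu\rho_j+\Lambda\rho^3.$$

If $u$ is below a small constant, then $r\le\rho_j$ and $\lambda\psi(r)<1$. If $u$ is a large constant, then $r\ge\rho_j$ and $\lambda\psi(r)>1$. By continuity, $\lambda_{k+1}$ exists and has the stated order. The estimate for $s_{k+1}$ follows from (19). This completes the induction.

By (c), $K$ is finite and $K\gtrsim T_{J+1}\psi(\rho_J)=c_3N/c_4^2$. Thus $K>N$ for small $c_4$.

For (d), note that $|x_{k,j}|\asymp G_jb_j$, and that $\beta(t)\le\kappa_j/4$ for $t\ge T_j$. Suppose first that $\omega_j(t_{k'}-t_k)\ge1$. Then (20) gives $|x_{k',j}|\le|x_{k,j}|\exp(-\kappa_j/(5\omega_j))$. By (15), the two moduli differ by at least $cG_jb_j\kappa_j/\omega_j\gtrsim\rho_j$. Otherwise, (20) shows that the argument advances by an angle between $\lambda_{k+1}\omega_j/2$ and $2$. The distance is then at least $cG_jb_j\lambda_{k+1}\omega_j\gtrsim\rho_j$. □

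### 4.3 The objective

We first construct a convex function $\bar f$ that has enough curvature along the trajectory but resists the amplification only weakly. We then alter its Hessian at each iterate.

For $u\in\mathbb C$, let $\mathfrak n(u)=|u|$ if $|u|\ge1$, and $\mathfrak n(u)=(3+6|u|^2-|u|^4)/8$ otherwise. This function is convex and $1$-Lipschitz, has a bounded Lipschitz Hessian, and satisfies $|u|\le\mathfrak n(u)\le|u|+1$.

Let $\varphi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\varphi''(u)=(\min\{u,1,J-u\})^+$. Since $\varphi''$ is nondecreasing up to $J-1$,

$$\varphi'(u)^2\le2\varphi(u)\varphi''(u)\qquad(u\le J-1). \tag{21}$$

For $0\le i<J-q$ define

$$X_i(x)=\sum_{l\ge i}\frac{b_l^2}{S_i^2}\,\eta\,\mathfrak n\Big(\frac{x_l}{\eta b_l}\Big),\qquad U_i=C_1+\frac{X_i/G_i-1}\eta ,$$

and let

$$W=\sum_{i<J-q}\eta E_i\,\varphi(U_i),\qquad\bar f(x)=\frac12\sum_{l=0}^J\kappa_l|x_l|^2+W(x).$$

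The function $W$ is convex and vanishes near $0$. The Hessian of $\bar f$ is bounded by $\Lambda/T$, is $(\Lambda/T)$-Lipschitz, and dominates $\operatorname{diag}(\kappa_l)$. With $\xi_i=S_i\nabla X_i$ we have $\|\xi_i\|\le1$ and

$$\nabla W=\sum_i\frac{\eta R_i}{T_i}\varphi'(U_i)\xi_i,\qquad\nabla^2W\succeq\sum_i\frac{\varphi''(U_i)}{T_i}\xi_i\xi_i^T. \tag{22}$$

For $k<K$ with $t_k$ of level $j$, write

$$H_k=\nabla^2\bar f(x_k),\qquad\|u\|_k^2=\|u\|^2+\kappa_j\langle u,H_k^{-1}u\rangle .$$

Note that $\|u\|_k\le\Lambda\|u\|$.

**Lemma 4.2.** *For suitable $C_1$ and $q$, the following holds whenever $k<K$ and $t_k$ has level $j$. The vector $p_k=\nabla W(x_k)+2\beta(t_k)x_k$ satisfies $\|p_k\|_k\lesssim P_j$, and $p_k=0$ if $j\ge J-1$.*

*Proof.* All functions are evaluated at $x_k$. Suppose that $j<J-q$. By (15), $\kappa_lb_l^2\lesssim\eta S_j^2/T_l$ for $l\ge j$. Lemma 4.1(a) and (17) then give

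$$X_j/G_j\ge\sum_{l\ge j}(b_l^2/S_j^2)(1-\kappa_lt_k)\ge1-C\eta .$$

Fix $C_1$ so that this implies $U_j\ge1$.

Now let $j$ be arbitrary. For $l<j$ we have $b_l^2\lesssim\eta2^{j-l}S_j^2$, so Lemma 4.1(a) gives $\sum_lb_l^2e^{-\vartheta_l}\le(1+C\eta)S_j^2$. Use this bound for $i\le j$, and use $\vartheta_l\ge-\Lambda\rho$ for $i>j$. Since $\mu-2\eta=-\eta/2$, we obtain

$$X_i/G_i\le\eta+(1+C\eta)\,2^{-\eta(j-i)^+/2}.$$

Thus $U_i\le C<J-1$ for all $i$. Moreover, for a sufficiently large integer $q$ and $\eta q\le1$, we have $U_i\le0$ whenever $i\le j-q$. Fix this $q$. If $j\ge J-1$, it follows that $\nabla W=0$, and also $\beta(t_k)=0$. This proves the last claim.

Let $j\le J-2$. Only the indices $i>j-q$ contribute to $W$, and their coefficients decrease geometrically. Hence $W\lesssim\eta E_j$ and $\|\nabla W\|\lesssim\eta R_j/T_j\asymp P_j$. By (21), (22) and the Cauchy–Schwarz inequality,

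$$\langle\nabla W,v\rangle^2\le2W\langle v,H_kv\rangle\qquad\text{for all }v.$$

Therefore $\kappa_j\langle\nabla W,H_k^{-1}\nabla W\rangle\le2\kappa_jW\lesssim P_j^2$, and so $\|\nabla W\|_k\lesssim P_j$.

It remains to treat $\beta(t_k)x_k$, which vanishes unless $j<J-q$. In that case $\varphi''(U_j)=1$. Then (22) gives $H_k\succeq\kappa_j\xi_j\xi_j^T$, so $\|\xi_j\|_k^2\le2$.

Write $x_k=G(t_k)S_j\xi_j+x'$. For $l\ge j$, the $l$-th coordinate of $\xi_j$ is $(b_l/S_j)x_{k,l}/|x_{k,l}|$. Hence $|x_l'|\lesssim G_jb_l\kappa_lt_k\le G_jb_l\kappa_l/\kappa_j$. For $l<j$ we have $x'_l=x_{k,l}$ and $\kappa_l\ge\kappa_j$. It follows that

$$\|x'\|_k^2\le\sum_l(1+\kappa_j/\kappa_l)|x_l'|^2\lesssim R_j^2 .$$

Thus $\|\beta(t_k)x_k\|_k\lesssim\eta R_j/T_j\asymp P_j$. □

**Proposition 4.3.** *For suitable $C_2,c_5,c_1$, there is a convex function $f$ with a $1$-Lipschitz Hessian such that $\nabla f(0)=0$ and (14) holds for all $k<K$.*

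*Proof.* Let $t_k$ have level $j$, and define

$$u_k=-s_{k+1}/\lambda_{k+1}-A\hat y_{k+1}-\nabla\bar f(x_k)-H_ks_{k+1}.$$

We must add to $H_k$ a matrix that maps $s_{k+1}$ to $u_k$, without changing the gradient at $x_k$.

*Step 1: size and direction of $u_k$.* With coefficients evaluated at $t_k$, equation (18) gives

$$-\omega_l\hat y_{k+1,l}=\big((1+\delta_l)\zeta_l+\kappa_l-2\beta\big)x_{k+1,l}.$$

By (19), $s_{k+1,l}/\lambda_{k+1}=\zeta_lx_{k+1,l}+\mathcal O(\Lambda\rho/T)$. The vectors $\beta s_{k+1}$ and $\nabla^2W(x_k)s_{k+1}$ are also $\mathcal O(\Lambda\rho/T)$. Hence

$$u_k=o_k-p_k+\mathcal O(\Lambda\rho/T),\qquad\text{where }o_{k,l}=\delta_l\zeta_lx_{k+1,l}.$$

Only the coordinates $j$ and $j+1$ of $o_k$ can be nonzero. By (19), Lemma 4.1(b) also holds with $x_{k+1}$ in place of $x_k$. Put $P_{J+1}=P_J$, and note that $P_l^2/\kappa_l=\eta E_l$ decreases for $l\le J$. With implied constants independent of $C_2$, we get

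$$C_2P_{j+1}\lesssim\|o_k\|\le\|o_k\|_k\lesssim C_2P_j,\qquad\langle o_k,s_{k+1}\rangle\gtrsim\rho_j\|o_k\| .$$

If $j\le J-2$, then $P_{j+1}\asymp P_j$. If $j\ge J-1$, then $p_k=0$. By Lemma 4.2, a large $C_2$ therefore makes $\|u_k-o_k\|/\|o_k\|$ as small as we wish. Fix $C_2$ so that

$$\langle u_k,s_{k+1}\rangle\gtrsim\rho_j\|u_k\|>0,\qquad\|u_k\|_k\lesssim P_j .$$

Put $a=u_k/\|u_k\|$ and $h=\|u_k\|^2/\langle u_k,s_{k+1}\rangle$. Then $h\,aa^Ts_{k+1}=u_k$ and $0<h\lesssim\|u_k\|/\rho_j$. With $|a|_*=\langle a,H_k^{-1}a\rangle^{1/2}$, (16) gives

$$h^2|a|_*\lesssim\frac{P_j^2}{\sqrt{\kappa_j}\,\rho_j^2}\lesssim\eta\sqrt{\kappa_j}\,\psi(\rho_j)\lesssim c_1\sqrt{\kappa_j}\,\rho_j. \tag{23}$$

This is the estimate that limits $\eta$ to the order of $\sigma$.

*Step 2: local modifications.* Apply Lemma A.2 with $H=H_k$, the above $a$ and $h$, and $\varrho=c_5\sqrt{\kappa_j}\rho_j$. Call the resulting function $Z_k$, and put

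$$f(x)=\bar f(x)+\sum_{k<K}Z_k(x-x_k).$$

Let $k<k'<K$, and let $j$ be the level of $t_k$. Both $\kappa_l$ and $\rho_l$ decrease with $l$. So on the supports of the $k$-th and $k'$-th summands, the $j$-th coordinate is within $c_5\rho_j$ of $x_{k,j}$ and $x_{k',j}$, respectively. By Lemma 4.1(d), the supports are disjoint for small $c_5$.

Each support has diameter at most $\Lambda\rho$, while $\|x_k\|\ge1/\Lambda$. Hence no support contains $0$. It follows that $\nabla f(0)=0$ and that (14) holds.

*Step 3: convexity and smoothness.* On the $k$-th support, $\|\nabla^2\bar f-H_k\|\le\Lambda\rho/T\le\kappa_J/2$. Thus $\nabla^2\bar f\succeq H_k/2$ there. By (23) and Lemma A.2, $\nabla^2Z_k\succeq-Cc_1H_k$. So $f$ is convex for small $c_1$.

In the notation of Lemma A.2, we have $h\le\Lambda/(T\rho)\le\Lambda\rho^2$, $\ell\ge\rho/\Lambda$ and $\varrho|a|_*\le\Lambda\rho$. Each $\nabla^2Z_k$ is therefore $(1/2+\Lambda\rho)$-Lipschitz. Since the supports are disjoint, $\nabla^2f$ is Lipschitz with constant $1/2+\Lambda\rho+\Lambda/T\le1$. □

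### 4.4 The worst-case residual

We now return to general $M$ and $d_0$.

**Theorem 4.4** (lower bound). *Let $M,d_0>0$, $\psi\in\Psi_1$ and $N\ge2$. Put $t=d_0/\sqrt N$ and $\sigma=\min\{1,Mt/\psi(t)\}$. There are a program (1) and a starting point satisfying A.1 and A.2, with $L_0\le M$ and with $\mathcal O(\log N)$ variables and linear constraints, on which the exact run of both full-step methods satisfies*

$$\operatorname{res}(z_k)\ge c\,N^{c\sigma}\,t\,\psi(t)\qquad(0\le k\le N).$$

*Proof.* Normalize $M=d_0=1$. Suppose that $\sigma\log N$ exceeds the constant of Subsection 4.1. Take (12) with the function of Proposition 4.3. By Lemma 4.1 and (16), for $k\le N$,

$$\operatorname{res}(z_k)\ge\|Ax_k\|\gtrsim\nu_J=\rho\psi(\rho)\gtrsim R_J\,t\psi(t).$$

The claim follows because $R_J\gtrsim N^{c_1c_2\sigma/2}$.

Otherwise $N^{\sigma}$ is bounded, and one rotation suffices. Take (12) with $n=1$, $f=0$ and $A=\omega:=t'\psi(t')$, where $t'=t/\sqrt2$. Start at distance $1$ from $z^*$, with $y^*=2$. The model is exact, and

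$$r_k\psi(r_k)=\operatorname{res}(z_k)=\omega\|z_k-z^*\|,\qquad\|z_k-z^*\|^2=\|z_{k-1}-z^*\|^2-r_k^2 .$$

Hence $r_k\le t'$. For $k\le N$ this gives $\operatorname{res}(z_k)\ge\omega/\sqrt2\gtrsim t\psi(t)$. □

Fix either full-step method. Let $\mathcal E_N(\psi)$ be the supremum of $\operatorname{res}(z_N)$ for the exact run, taken over all dimensions, programs and starting points that satisfy A.1 and A.2 with $L_g=0$ and $L_0+\theta(x_0)\le M$.

**Theorem 4.5** (the price of omitting the extragradient step). *Let $N\ge2$.*

*(a) If $\psi(t)=Mt/\sigma$ with $0<\sigma\le c_0$, then*

$$c\,\frac{Md_0^2}{\sigma N^{1-c\sigma}}\le\mathcal E_N(\psi)\le C\,\frac{Md_0^2}{\sigma N^{1-C\sigma}} .$$

*(b) $\displaystyle\inf_{\psi\in\Psi_1}\mathcal E_N(\psi)\asymp\frac{Md_0^2\log N}{N}$.*

*Both statements remain true if $\operatorname{res}(z_N)$ is replaced by $\min_{k\le N}\operatorname{res}(z_k)$, and if only linear constraints are allowed.*

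*Proof.* Part (a) combines Theorems 3.6 and 4.4. The choice $\sigma=c_0/\log_2N$ gives the upper bound in (b).

For the lower bound in (b), normalize $M=d_0=1$ and let $\sigma'=N^{-1/2}/\psi(N^{-1/2})$. If $\sigma'\le8$, Theorem 4.4 bounds all residuals from below by

$$\frac{cN^{c\sigma'}}{\sigma'N}\gtrsim\frac{\log N}N,$$

where we used $e^u\ge u$.

If $\sigma'>8$, then $\psi(2)<1/4$. Let $f_0$ be the even function on $\mathbb R$ with $f_0''(x)=\frac12-2\psi(2)+(1-|x|)^+$, and let $g(x)=x-2$. Then $f_0'(1)=2f_0''(1)+2\psi(2)\ge1/2$. The exact run from $(1,0)$ therefore alternates between $(1,0)$ and $(-1,0)$, with residual at least $1/2$. □

We close with three remarks on scope. First, the coefficient of $\sigma$ in the exponent is determined only up to an absolute factor. Second, the hard program depends on $N$ and $\psi$, so the lower bound concerns guarantees that are uniform over the class. It applies to every guarantee that covers all stepsizes allowed by a large-step window, as those of [1] do, but it says nothing about randomized stepsizes. Third, all results concern pointwise residuals. The ergodic sequence of the full-step methods is not analyzed here.

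## A Appendix

The first lemma follows from the classical inequality $\|\nabla u\|^2\le2Ku$ for nonnegative functions $u$ with a $K$-Lipschitz gradient.

**Lemma A.1.** *If $f:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz Hessian, then for all $x,s$,*

$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|^2\le4L\|s\|\,\big(f(x+s)-f(x)-\langle\nabla f(x),s\rangle\big).$$

*Proof.* Fix $s$, and let $u(x)\ge0$ be the last factor. The vector on the left is

$$\nabla u(x)=\int_0^1\big(\nabla^2f(x+ts)-\nabla^2f(x)\big)s\,dt,$$

which is $2L\|s\|$-Lipschitz in $x$. □

**Lemma A.2.** *Let $H\succ0$, $\|a\|=1$ and $h,\varrho>0$. Put $|a|_*=\langle a,H^{-1}a\rangle^{1/2}$ and $\ell=\varrho/\|H\|^{1/2}$. There is a $C^2$ function $Z$, supported in $\{v:\langle v,Hv\rangle\le\varrho^2\}$, such that*

$$\nabla Z(0)=0,\qquad\nabla^2Z(0)=h\,aa^T,\qquad\nabla^2Z\succeq-C\,\frac{h^2|a|_*}\varrho\,H .$$

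*Its Hessian is Lipschitz with constant at most $\frac12+C\big(h/\ell+h^2/\ell^2+h^2\varrho|a|_*/\ell^3\big)$.*

*Proof.* Define $\pi$ by $\pi(0)=\pi'(0)=0$ and $\pi''(t)=(h-|t|/2)^+$. Then $|\pi'(t)|\le h^2$ and $|\pi(t)|\le h^2|t|$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Put

$$\chi(v)=\chi_0(\langle v,Hv\rangle/\varrho^2),\qquad Z(v)=\chi(v)\,\pi(\langle a,v\rangle).$$

The derivatives at $0$ are as stated, and $|\langle a,v\rangle|\le\varrho|a|_*$ on the support.

Let $\langle e,He\rangle=1$. Then $|\langle a,e\rangle|\le|a|_*$, $|\partial_e\chi|\lesssim1/\varrho$ and $|\partial_e^2\chi|\lesssim1/\varrho^2$. Since $\chi\pi''\ge0$, the product rule gives $\partial_e^2Z\ge-Ch^2|a|_*/\varrho$.

For $i\le3$, the $i$-th derivative of $\chi$ has norm at most $C\ell^{-i}$. Since $\pi''$ is $\frac12$-Lipschitz and bounded by $h$, the product rule also gives the last claim. □
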